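# AN EXACT CRITERION FOR GLIVENKO'S THEOREM UNDER MINUS-SAMPLING OF ERGODIC GERM-GRAIN MODELS IN POLYTOPAL WINDOWS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary ergodic germ-grain model in $\mathbb R^d$ is observed in growing convex windows. The distribution function of a vector of grain characteristics is estimated from the completely visible grains, using Horvitz-Thompson weights. Heinrich and Pawlas proved a Glivenko-Cantelli theorem for this estimator when the grain diameter has a moment of order $q\ge d$. We ask which grain distributions make the theorem true, whatever the dependence between the grains. For their windows we show that a logarithmic moment suffices and that no moment of smaller order does. For the integer dilates of a polytope with the origin in its interior, and for grains of arbitrary shape, we find a necessary and sufficient integral condition on the size distribution. It is equivalent to the logarithmic moment if the size has an eventually non-increasing density, but it always holds if the sizes are powers of two. When it fails, there is a mixing model with the prescribed grain distribution in which the uniform estimation error almost surely has upper limit one.

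**Keywords:** germ-grain model, minus-sampling, Horvitz-Thompson type estimator, Glivenko-Cantelli theorem, maximal inequality, splitting number, Poisson cluster process

**Mathematics Subject Classification 2020:** Primary 60D05, 62M30; Secondary 60F15, 60G55, 42B25

## 1 Introduction and Preliminaries

By a *model* we mean a stationary marked point process

$$\Phi=\sum_{i\ge1}\delta_{[X_i,\Xi_i]}$$

on $\mathbb R^d$ with intensity $\lambda\in(0,\infty)$, whose marks (the *grains*) belong to the space $\mathcal K_o$ of compact sets containing the origin $o$. No independence is assumed. The mark distribution is denoted by $Q$, and the *typical grain* $\Xi_0$ has distribution $Q$.

We write $|\cdot|$ for Lebesgue measure, $b(x,r)$ for a closed ball and $\oplus$ for Minkowski addition. Further, $\check A=-A$ and $\|K\|=\max_{x\in K}\|x\|$. The uniform density on a bounded Borel set $A$ is $u_A=\mathbf 1_A/|A|$, with $u_A=0$ if $|A|=0$.

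The *sampling windows* $W_1\subseteq W_2\subseteq\cdots$ are convex bodies whose inradii $\rho_n$ tend to infinity. The shifted grain $x+K$ is completely visible if $x$ belongs to the eroded window

$$E_n(K)=\{x: x+K\subseteq W_n\}\subseteq W_n .$$

For measurable $\mathcal A\subseteq\mathcal K_o$ and $f:\mathcal K_o\to\mathbb R^m$ put

$$\hat M_n(\mathcal A)=\sum_{i\ge1}u_{E_n(\Xi_i)}(X_i)\,\mathbf 1_{\mathcal A}(\Xi_i),\qquad \hat\lambda_n=\hat M_n(\mathcal K_o),\qquad \hat F_n(\tau)=\frac{\hat M_n(f\le\tau)}{\hat\lambda_n}, \tag{1.1}$$

where $0/0=0$. These weights go back to Miles [8] and Lantuéjoul [7]. By Campbell's theorem, $\mathsf E\hat M_n(\mathcal A)=\lambda Q(\{K\in\mathcal A:|E_n(K)|>0\})$. We say that a model has the *Glivenko property* if, for every $m$ and every $f$,

$$\sup_{\tau\in\mathbb R^m}|\hat F_n(\tau)-F(\tau)|\underset{n\to\infty}{\longrightarrow}0\quad\mathsf P\text{-a.s.},\qquad\text{where } F(\tau)=Q(f\le\tau).$$

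The closest earlier result is Theorem 1 of Heinrich and Pawlas [4]. It gives the Glivenko property for ergodic models if, for some $q\ge d$ and $c_0<\infty$, we have $\mathsf E\|\Xi_0\|^q<\infty$ and

$$|W_n|\le c_0\,\rho_n^{\,q},\qquad n\ge1. \tag{1.2}$$

(Their window condition is equivalent to (1.2) by Remark 2 in [4].) Flimmel, Pawlas and Yukich [3] later proved weak consistency and asymptotic normality of such weighted sums for weighted Poisson-Voronoi tessellations, whose cell diameters have exponentially decaying tails. In both papers the assumptions make grains with very large weights rare enough to be discarded. We know of no earlier necessary condition.

Our question is: for which $Q$ does *every* ergodic model with mark distribution $Q$ have the Glivenko property?

In Section 2 we prove that under (1.2) it is enough to have $\mathsf E\log^+\|\Xi_0\|<\infty$ (Theorem 1). The full answer involves more than the tail of the size distribution. Let $W_n=nW$, where $W$ is a convex body with $o$ in its interior, and measure the size of a grain by

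$$R(K)=\min\{r\ge0: x+K\subseteq rW\text{ for some }x\}.$$

For a finite measure $\nu$ on $[0,\infty)$ define

$$J(\nu)=\int_1^\infty\!\!\int_0^\infty \min\big\{\nu([s-t,s)),\,\nu([s,s+t))\big\}\,\mathrm ds\,\frac{\mathrm dt}{t^2}, \tag{1.3}$$

and write $J(Q)$ when $\nu$ is the distribution of $R(\Xi_0)$. Our main result (Theorem 2) states that, if $W$ is a polytope, all ergodic models with mark distribution $Q$ have the Glivenko property if and only if $J(Q)<\infty$. The same holds for a general $W$ if the grains are homothetic to $W$. Sufficiency rests on a maximal inequality proved in Section 3, and necessity on a construction given in Section 4. In Section 5 we evaluate the criterion and show that the logarithm in Theorem 1 is optimal.

Some of our tools come from other areas. Random dyadic grids and the telescoping of a concave (Bellman) function are standard in harmonic analysis. The rank in Lemma 4 is the Horton-Strahler number of a tree, which Bateman [1] used under the name *splitting number* for directional maximal operators; see also [6]. The distinction between light and heavy branches is that of Sleator and Tarjan [11].

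## 2 Glivenko's Theorem under a Logarithmic Moment

We use the spatial ergodic theorem [9], [2] in the following form. If $\Phi$ is ergodic and $(V_n)$ is an increasing sequence of convex bodies with inradii tending to infinity, then $\Phi(V_n\times\mathcal A)/|V_n|\to\lambda Q(\mathcal A)$ a.s.

Let $\hat M_n^\circ(\mathcal A)$ be the part of $\hat M_n(\mathcal A)$ coming from grains with $\|\Xi_i\|\le\rho_n/2$.

**Lemma 1:** *For every ergodic model the following statements hold.*

(i) *$\hat M_n^\circ(\mathcal A)\to\lambda Q(\mathcal A)$ a.s. for each measurable $\mathcal A$.*

(ii) *If $\hat\lambda_n\to\lambda$ a.s., then the model has the Glivenko property.*

(iii) *If $\sup_n\hat\lambda_n=\infty$ a.s., then for $f(K)=\|K\|$ we have $\limsup_n\sup_\tau|\hat F_n(\tau)-F(\tau)|=1$ a.s.*

**Proof:** Let $b(y_n,\rho_n)\subseteq W_n$ and $W_n^a=E_n(b(o,a))$. If $\|K\|\le a<\rho_n$, convexity gives

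$$\frac a{\rho_n}\,y_n+\Big(1-\frac a{\rho_n}\Big)W_n\subseteq W_n^a\subseteq E_n(K)\subseteq W_n. \tag{2.1}$$

Thus $|W_n^a|/|W_n|\to1$ for fixed $a$. Applying the ergodic theorem to $(W_n^a)$ and $(W_n)$, we find that

$$\hat M_n(\mathcal A\cap\{\|K\|\le a\})\to\lambda Q(\mathcal A\cap\{\|K\|\le a\})\quad\text{a.s.} \tag{2.2}$$

By (2.1), $u_{E_n(K)}\le2^du_{W_n}$ whenever $\|K\|\le\rho_n/2$. Hence $\limsup_n\hat M_n^\circ(\|K\|>a)\le2^d\lambda Q(\|K\|>a)$ a.s. Letting $a\to\infty$ proves (i).

If $\hat\lambda_n\to\lambda$, then (i) gives

$$0\le\hat M_n(\mathcal A)-\hat M_n^\circ(\mathcal A)\le\hat\lambda_n-\hat M_n^\circ(\mathcal K_o)\to0 .$$

So $\hat M_n(\mathcal A)/\hat\lambda_n\to Q(\mathcal A)$ a.s. for each $\mathcal A$. For every $\varepsilon>0$ there are finitely many pairs $\mathcal A'\subseteq\mathcal A''$ with $Q(\mathcal A''\setminus\mathcal A')<\varepsilon$ such that each set $\{f\le\tau\}$ lies between the members of some pair. (Use products of open or closed half-lines ending at marginal quantiles.) This proves (ii).

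In case (iii), each $\hat\lambda_n$ is a.s. finite, so $\limsup_n\hat\lambda_n=\infty$. By (2.2), $\liminf_n\hat F_n(a)=0$ a.s. for all integers $a$, whereas $F(a)\to1$ as $a\to\infty$. □

**Theorem 1:** *Let the windows satisfy* (1.2) *for some $q$ and $c_0$. Then every ergodic model with $\mathsf E\log^+\|\Xi_0\|<\infty$ satisfies $\hat\lambda_n\to\lambda$ a.s. and has the Glivenko property.*

**Proof:** Put $g(x,K)=\max\{u_{E_n(K)}(x):\rho_n<2\|K\|\}$. The maximum runs over finitely many $n$, and $\max\emptyset=0$.

For $s>0$, the set $\{x:g(x,K)>s\}$ is a finite union of nested sets $E_n(K)$. Each of them has volume at most $1/s$ and at most $V=c_0(2\|K\|)^q$. Therefore

$$\int_{\mathbb R^d}\min\{g(x,K),1\}\,\mathrm dx\le\int_0^1\min\{1/s,V\}\,\mathrm ds\le1+\log^+V .$$

By Campbell's theorem, $\sum_i\min\{g(X_i,\Xi_i),1\}<\infty$ a.s. Since $g$ is finite, also $\sum_ig(X_i,\Xi_i)<\infty$ a.s. Consequently

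$$0\le\hat\lambda_n-\hat M_n^\circ(\mathcal K_o)\le\sum_{i\ge1}g(X_i,\Xi_i)\,\mathbf 1\{\|\Xi_i\|>\rho_n/2\}\to0\quad\text{a.s.},$$

and Lemma 1 applies. □

**Remark 1:** A connected $K\in\mathcal K_o$ contains points at every distance in $[0,\|K\|]$ from $o$. Hence $|K\oplus b(o,1)|\ge|b(o,1)|\,\|K\|/2$. Under (1.2), Theorem 1 therefore covers all ergodic models with connected grains in which the mean number of grains hitting a ball is finite. This is the usual standing assumption for fibre processes and tessellations.

## 3 A Maximal Inequality for the Weighted Estimator

From now on $W_n=nW$, where $W$ is a convex body containing $b(o,\rho)$ for some $\rho>0$. The letters $c$ and $C$ denote positive constants depending only on $W$. We call $Q$ *admissible* if one of the following holds:

(A) $W$ is a polytope, and $Q$ is arbitrary;

(B) $Q$-almost every grain is a translate of $rW$ for some $r\ge0$.

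For real $r\ge0$ put $E_r(K)=\{x:x+K\subseteq rW\}$. The set $D(K)=E_{R(K)}(K)$ is non-empty, compact and convex. Let $z(K)$ be its lexicographically smallest point.

**Lemma 2:** *There are a constant $\kappa\ge\rho$ and a finite set $\mathcal E$ of unit vectors, both depending only on $W$, with the following property. If $Q$ is admissible, then for $Q$-almost all $K$*

$$D(K)\oplus tW\subseteq E_{R(K)+t}(K)\subseteq D(K)\oplus b(o,\kappa t),\qquad t\ge0, \tag{3.1}$$

*and $D(K)-z(K)$ is orthogonal to some $e(K)\in\mathcal E$.*

**Proof:** The first inclusion follows from $rW\oplus tW=(r+t)W$. In case (B), $D(K)$ is a point and the first inclusion is an equality, which proves all claims.

In case (A), write $W=\{x:\langle x,e\rangle\le w_e,\ e\in\mathcal E\}$. Then

$$E_r(K)=\big\{x:\langle x,e\rangle\le rw_e-\max_{y\in K}\langle y,e\rangle,\ e\in\mathcal E\big\}. \tag{3.2}$$

Hoffman's theorem [5] states that the distance from $x$ to a non-empty polyhedron $\{y:\langle y,e\rangle\le b_e,\ e\in\mathcal E\}$ is at most $C\max_e(\langle x,e\rangle-b_e)^+$, where $C$ does not depend on the numbers $b_e$. This gives the second inclusion.

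If $R(K)=0$, then $D(K)$ is a point. If $R(K)>0$, minimality shows that no point satisfies all the inequalities (3.2) for $r=R(K)$ strictly. By convexity, one of them is an equality on the whole of $D(K)$. □

We take $e(K)$ to be the first suitable vector in a fixed enumeration of $\mathcal E$. Note that $|E_r(K)|=0$ for $r\le R(K)$.

**Lemma 3:** *Let $K$ have the properties in Lemma 2. Put $B_j=[-2^{j+1}\kappa,2^{j+1}\kappa]^d$ and $k_j=u_{B_j}$.*

(i) *There is a probability density $\beta_K$, depending measurably on $K$, such that*

$$u_{E_{R(K)+t}(K)}\le C\,\beta_K*k_j\qquad\text{whenever } t\ge1\text{ and }2^{j-1}<t\le2^j .$$

(ii) *If $t>0$ and $X$ is uniform on $E_{R(K)+t}(K)$, then $\langle X-z(K),e(K)\rangle$ has a density which is at least $c/t$ on $[-\rho t/2,\rho t/2]$.*

**Proof:** Translate all eroded windows by $-z(K)$, so that $D=D(K)$ contains $o$. Write $E=E_{R(K)+t}(K)$.

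(i) Let $A=E_{R(K)+1}(K)$, $G=A\oplus\check A$ and $B=\frac12B_j$. By (3.1), $E\subseteq G\oplus B$. Since $E$ contains both $A$ and $b(o,\rho t)$, we also have $G\oplus B\subseteq C(E\oplus\check E)$. The Rogers-Shephard inequality $|E\oplus\check E|\le\binom{2d}d|E|$, see [10], now gives $u_E\le Cu_{G\oplus B}$.

The bodies $G$ and $B$ are convex and symmetric about $o$. Hence $\mathbf 1_{2G}*\mathbf 1_{2B}\ge|G\cap B|$ on $G\oplus B$. Moreover, each set $G\cap(x+B)$ lies in a translate of $2(G\cap B)$, so that

$$|G|\,|B|=\int_{G\oplus B}|G\cap(x+B)|\,\mathrm dx\le2^d\,|G\oplus B|\,|G\cap B| .$$

It follows that $u_{G\oplus B}\le8^du_{2G}*k_j$. Undoing the translation, we may take $\beta_K=u_{z(K)+2G}$, which does not depend on $t$.

(ii) Let $B'$ be the unit ball of $e(K)^\perp$ and $D'=D\oplus(\rho t/2)B'$. By (3.1), the section of $E$ at any height in $[-\rho t/2,\rho t/2]$ contains a translate of $D'$. Also by (3.1), $E$ lies in a cylinder of height $2\kappa t$ over $(2\kappa/\rho)D'$. The density is therefore at least $(\rho/2\kappa)^{d-1}/(2\kappa t)$. □

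Next we put $J$ into dyadic form. Let $\ell\ge1$ be an integer, let $\nu$ be carried by $[0,2^\ell)$, and let $\xi\in(-2^\ell,0]$. Repeated halving of the *root* $[\xi,\xi+2^{\ell+1})$ produces a binary tree of half-open intervals, called *nodes*. We stop at the *leaves*, which have length one. An inner node $I$ has a left half $I^-$ and a right half $I^+$. Put

$$\Gamma_\xi(\nu)=\sum_{I\text{ inner}}\min\{\nu(I^-),\nu(I^+)\}.$$

Suppose that $\xi$ is uniformly distributed. On $(0,2^\ell]$, the midpoints of the nodes of length $2^{j+1}$ then have constant intensity. It equals $2^{-j-1}$ for $0\le j<\ell$, and $2^{-\ell}$ for $j=\ell$. Writing $\varphi(t)$ for the inner integral in (1.3), we obtain

$$\mathsf E_\xi\Gamma_\xi(\nu)=\sum_{j=0}^{\ell-1}2^{-j-1}\varphi(2^j)+2^{-\ell}\varphi(2^\ell).$$

The function $\varphi$ is non-decreasing, and it is constant on $[2^\ell,\infty)$. Hence

$$\mathsf E_\xi\Gamma_\xi(\nu)\le J(\nu)\le2\,\mathsf E_\xi\Gamma_\xi(\nu). \tag{3.3}$$

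**Proposition 1:** *Every model with an admissible mark distribution $Q$, ergodic or not, satisfies*

$$\mathsf P\Big(\sup_{n\ge1}\hat\lambda_n>\alpha\Big)\le\frac{C\lambda\,(1+J(Q))}{\alpha},\qquad\alpha>0. \tag{3.4}$$

**Proof:** Write $R_i=R(\Xi_i)$ and

$$S_n(y)=\sum_{i\ge1}\mathbf 1\{R_i\le n-1\}\,u_{E_n(\Xi_i)}(X_i-y).$$

Each grain size $R$ satisfies $R<n<R+1$ for at most one $n$. So $\sum_n(\hat\lambda_n-S_n(o))$ has non-negative terms and mean at most $\lambda$. By Markov's inequality, it suffices to prove (3.4) for $\max_{n<2^\ell}S_n(o)$, uniformly in $\ell$. We discard the grains with $R_i\ge2^\ell$, which do not contribute, and put $\nu(I)=\lambda Q(R\in I\cap[0,2^\ell))$.

*Step 1: Reduction to a sum over nodes.* For an interval $I$ define the stationary random field

$$g_I(y)=\sum_{i\ge1}\mathbf 1_I(R_i)\,\beta_{\Xi_i}(X_i-y),\qquad\mathsf Eg_I(y)=\nu(I).$$

Let $M(y)=\sup_{j\ge0}(k_j*g_{\mathbb R})(y)$. Wiener's maximal ergodic inequality [12] for averages of a non-negative stationary field over centred cubes gives

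$$\mathsf P(M(o)>\alpha)\le C\,\mathsf Eg_{\mathbb R}(o)/\alpha\le C\lambda/\alpha. \tag{3.5}$$

Let $n(y)$ be the least $n<2^\ell$ with $S_n(y)>\alpha$, if there is one. Put

$$\chi_I(y)=\mathbf 1\{n(y)\text{ exists},\ n(y)\in I,\ M(y)\le\alpha\},\qquad p=\mathsf E\chi_{\mathbb R}(o).$$

All these fields are jointly stationary. In view of (3.5), it remains to show that $\alpha p\le C\lambda(1+J(Q))$.

Let $0\le R\le n-1$ and $n<2^\ell$. Put $t=n-R$ and choose $j$ with $2^{j-1}<t\le2^j$. Under $\mathsf E_\xi$, the mean number of nodes $I$ of length $2^{j+1}$ with midpoint in $(R,n]$ is at least $t2^{-j-1}>1/4$. Every such node satisfies $R\in I^-$ and $n\in I^+$. Hence Lemma 3(i) yields

$$S_n(o)\le C\,\mathsf E_\xi\sum_{I\text{ inner}}\mathbf 1_{I^+}(n)\,(k_j*g_{I^-})(o). \tag{3.6}$$

Here and in Step 2, $2^{j+1}$ is the length of $I$. Define

$$\sigma_I^\pm=(k_j*g_{I^\pm})(o),\qquad\pi_I^\pm=(k_j*\chi_{I^\pm})(o).$$

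We apply (3.6) with $n=n(o)$ on the event $\{\chi_{\mathbb R}(o)=1\}$. Using $k_j\le2^dk_j*k_j$, and then stationarity and the symmetry of $k_j$, we get

$$\alpha p\le C\,\mathsf E_\xi\sum_{I\text{ inner}}\mathsf E\big[\chi_{I^+}(o)\,(k_j*k_j*g_{I^-})(o)\big]=C\,\mathsf E_\xi\sum_{I\text{ inner}}\mathsf E[\sigma_I^-\pi_I^+]. \tag{3.7}$$

*Step 2: A single node.* We drop the index $I$ and put $\sigma=\sigma^-+\sigma^+$ and $\pi=\pi^-+\pi^+\le1$. If $\pi>0$, some $y\in B_j$ has $M(y)\le\alpha$. Since $B_j\subseteq y+B_{j+1}$, this forces $\sigma\le2^d\alpha$. In all cases, therefore, $\sigma\pi\le2^d\alpha$.

The quantity

$$\Delta_I=\sqrt{\sigma\pi}-\sqrt{\sigma^-\pi^-}-\sqrt{\sigma^+\pi^+}$$

is non-negative by the Cauchy-Schwarz inequality. Expanding the squares shows that

$$\big(\sqrt{\sigma^-\pi^+}-\sqrt{\sigma^+\pi^-}\big)^2=\sigma\pi-\big(\sqrt{\sigma^-\pi^-}+\sqrt{\sigma^+\pi^+}\big)^2\le2\sqrt{\sigma\pi}\,\Delta_I .$$

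Thus $\sigma^-\pi^+\le2\sigma^++C\sqrt\alpha\,\Delta_I$. Trivially, $\sigma^-\pi^+\le\sigma^-$ as well. Since $\mathsf E\sigma^\pm=\nu(I^\pm)$, we conclude that

$$\mathsf E[\sigma_I^-\pi_I^+]\le2\min\{\nu(I^-),\nu(I^+)\}+C\sqrt\alpha\;\mathsf E\Delta_I. \tag{3.8}$$

*Step 3: Telescoping.* For a node $U$ of length $2^j$ let

$$H(U)=\mathsf E\sqrt{(k_j*g_U)(o)\,(k_j*\chi_U)(o)}.$$

Almost everywhere, $k_{j+1}$ is the average of $2^d$ translates of $k_j$. For an inner node $I$, the Cauchy-Schwarz inequality and stationarity therefore give $H(I)\ge\mathsf E\sqrt{\sigma\pi}$. This means that $\mathsf E\Delta_I\le H(I)-H(I^-)-H(I^+)$. Summing over the tree, we obtain

$$\sum_{I\text{ inner}}\mathsf E\Delta_I\le H(\text{root})\le\sqrt{\lambda p}.$$

Together with (3.7), (3.8) and (3.3), this shows that

$$\alpha p\le C\lambda J(Q)+C\sqrt{\lambda\,\alpha p}\le C\lambda J(Q)+\tfrac12C^2\lambda+\tfrac12\alpha p .$$

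The required bound on $\alpha p$ follows. □

## 4 The Exact Criterion

We first show that a measure with large $\Gamma_\xi$ dominates a combination of uniform distributions on deep Cantor sets.

Fix the tree. A *Cantor set of order* $0$ is a leaf, and its *scale* is $1/2$. A *Cantor set of order $h\ge1$ and scale $a\in\{1,2,4,\dots\}$* is a union $T=T_0\cup T_1$ of two Cantor sets of order $h-1$ and scales at most $a/2$, such that

$$a\le y-x\le4a\qquad\text{for all }x\in T_0,\ y\in T_1. \tag{4.1}$$

Such a set consists of $2^h$ leaves. If it lies in a node $I$, its scale is at most $|I|/2$.

**Lemma 4:** *Let $\nu_e$, $e\in\mathcal E$, be measures on $[0,2^\ell)$ whose sum $\nu$ has mass at most one. There are finitely many Cantor sets $T^{(r)}$ of orders $h_r\ge1$, vectors $e_r\in\mathcal E$ and weights $\gamma_r>0$ such that*

$$\sum_{r:\ e_r=e,\ L\subseteq T^{(r)}}\gamma_r2^{-h_r}\le\nu_e(L)\qquad\text{for every leaf }L\text{ and every }e\in\mathcal E, \tag{4.2}$$

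*and*

$$\sum_r\gamma_rh_r\ge\tfrac14\Gamma_\xi(\nu)-C. \tag{4.3}$$

**Proof:** Given a family $\mathcal L$ of leaves, define the *rank* of the nodes as follows. A leaf has rank $0$ if it belongs to $\mathcal L$, and rank $-\infty$ otherwise. The rank of an inner node is the larger of the ranks of its halves, increased by one if these ranks are equal.

*Step 1: A node of rank at least $2h$ contains a Cantor set of order $h$ made of leaves from $\mathcal L$.* This is clear for $h=0$, so let $h\ge1$.

A node of rank at least $k\ge1$ contains a node whose two halves have rank $k-1$, namely any minimal subnode of rank at least $k$. We thus find a node $U$ whose halves have rank $2h-1$. We then find nodes $U_0\subseteq U^-$ and $U_1\subseteq U^+$ whose halves have rank $2h-2$. By induction, $I_0=U_0^-$ and $I_1=U_1^+$ contain Cantor sets $T_0$ and $T_1$ of order $h-1$.

The gap between $I_0$ and $I_1$ contains $U_0^+$ and $U_1^-$, so its length $\delta$ is at least $|I_0|+|I_1|$. Let $a$ be the largest power of two not exceeding $\delta$. Then $|I_0|,|I_1|\le a$, so the scales of $T_0$ and $T_1$ are at most $a/2$. For $x\in I_0$ and $y\in I_1$ we have $a\le\delta\le y-x\le2\delta\le4a$. Hence $T_0\cup T_1$ is a Cantor set of order $h$.

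*Step 2: Light nodes and rank.* In each inner node call the half of smaller $\nu$-mass *light*, and the half of smaller rank *low*. In both cases, ties are resolved by taking the left half. Let $N(L)$ and $N'(L)$ be the numbers of light and of low nodes containing the leaf $L$. The function $N$ does not depend on $\mathcal L$, and

$$\Gamma_\xi(\nu)=\sum_L\nu(L)N(L).$$

We claim that

$$\sum_L\nu(L)\,(3/2)^{N(L)}\,2^{-N'(L)}\le1. \tag{4.4}$$

To see this, attach the analogous term to every node, and split the nodes one at a time, starting at the root. Suppose that the light half carries the fraction $\theta\le1/2$ of the mass of a node. Splitting multiplies the term of this node by $\frac34\theta+(1-\theta)$ if the light half is low, and by $\frac32\theta+\frac12(1-\theta)$ otherwise. Both factors are at most one, which proves (4.4).

On the path from the root to a leaf $L\in\mathcal L$ the rank never increases, and it drops at every low node. So $N'(L)$ is at most the rank of the root. Now suppose that $N\ge4h$ on $\mathcal L$ and that $\mathcal L$ contains no Cantor set of order $h$. By Step 1, $N'<2h$ on $\mathcal L$, and (4.4) gives

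$$\sum_{L\in\mathcal L}\nu(L)\le(2/3)^{4h}\,4^h=(64/81)^h. \tag{4.5}$$

*Step 3: Greedy selection.* Fix $h\ge1$ and $e\in\mathcal E$. Give each leaf with $\lfloor N(L)/4\rfloor=h$ the mass $\nu_e(L)$, and all other leaves mass zero.

Suppose that the leaves with positive remaining mass contain a Cantor set $T$ of order $h$. Let $\gamma2^{-h}$ be the least remaining mass of a leaf of $T$. Subtract this amount from every leaf of $T$, record $(T,e,\gamma)$, and repeat. Each step empties a leaf, so the procedure stops. By (4.5), the mass left at the end is at most $(64/81)^h$.

Do this for all $h$ and $e$. Only finitely many pairs contribute, and (4.2) holds by construction. Finally,

$$\sum_r\gamma_rh_r\ge\sum_L\nu(L)\lfloor N(L)/4\rfloor-\#\mathcal E\sum_{h\ge1}h\,(64/81)^h\ge\tfrac14\Gamma_\xi(\nu)-C. \qquad\square$$

We now arrange the grain sizes of a Cantor set in parallel layers, so that a single window receives a contribution from many scales at once.

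**Proposition 2:** *Let $Q$ be admissible with $J(Q)=\infty$, and let $\varepsilon,\alpha>0$. There are an integer $n_0$ and a stationary marked Cox process $\Theta$, with intensity measure at most $\varepsilon\,\mathrm dx\,Q(\mathrm dK)$, whose estimators* (1.1) *satisfy*

$$\mathsf P\Big(\max_{n\le n_0}\hat\lambda_n\ge\alpha\Big)\ge\frac14 .$$

**Proof:** Apply Lemma 4 to the measures

$$\nu_e(I)=Q\big(R(K)\in I\cap[0,2^\ell),\ e(K)=e\big).$$

By monotone convergence, $J(\sum_e\nu_e)\to\infty$ as $\ell\to\infty$. By (3.3) and (4.3), we can choose $\ell$ and $\xi$ so that $\Sigma=\sum_r\gamma_rh_r$ is as large as we wish. Put $n_0=2^{\ell+1}$ and $\eta=\rho/4$.

*Step 1: The layers.* Let $T$ be a Cantor set of order $h\ge1$. Index its parts by binary words, so that $T_\emptyset=T$ and $T_v=T_{v0}\cup T_{v1}$. Let $a_v$ be the scale of $T_v$.

For $s\in\mathbb R$ define the word $\omega(s)\in\{0,1\}^h$ digit by digit. If the digits chosen so far form the word $v$, the next digit is $\lfloor s/(\eta a_v)\rfloor\bmod2$.

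For a word $v$ of length less than $h$, a *$v$-cell* is an interval $[2k\eta a_v,2(k+1)\eta a_v)$, $k\in\mathbb Z$, on which $\omega$ begins with $v$. On the left half of a $v$-cell $\omega$ begins with $v0$, and on the right half it begins with $v1$. If these words are still shorter than $h$, the two halves are unions of $v0$-cells and of $v1$-cells, respectively, because $2a_{v0}$ and $2a_{v1}$ divide $a_v$.

By induction, the set on which $\omega$ begins with $v$ is a union of $v$-cells. Moreover, $\omega$ has period $2\eta a_\emptyset$, and it takes each value on the fraction $2^{-h}$ of a period.

*Step 2: The process.* Choose an index $r$ with probability $\gamma_rh_r/\Sigma$, and write $(T,h,e)=(T^{(r)},h_r,e_r)$. Then choose $\zeta$ uniformly in $[0,2\eta a_\emptyset)$.

For a leaf $L\subseteq T$, let $Q_{e,L}$ be $Q$ conditioned on $\{R(K)\in L\cap[0,2^\ell),\ e(K)=e\}$. This event has positive probability by (4.2). Given $(r,\zeta)$, let $\Theta$ be the Poisson process with intensity measure

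$$\Lambda(\mathrm dx,\mathrm dK)=\frac{\varepsilon\Sigma}h\sum_{w\in\{0,1\}^h}\mathbf 1\big\{\omega\big(\zeta+\langle x-z(K),e\rangle\big)=w\big\}\,\mathrm dx\,Q_{e,T_w}(\mathrm dK). \tag{4.6}$$

A translation of $\mathbb R^d$ only shifts $\zeta$ modulo the period, so $\Theta$ is stationary. By (4.2),

$$\mathsf E\Lambda(\mathrm dx,\mathrm dK)=\varepsilon\sum_r\gamma_r2^{-h_r}\sum_{L\subseteq T^{(r)}}\mathrm dx\,Q_{e_r,L}(\mathrm dK)\le\varepsilon\,\mathrm dx\,Q(\mathrm dK).$$

*Step 3: A window with a large estimate.* Given $r$, the word $\omega(\zeta)$ is uniform on $\{0,1\}^h$. So with probability at least $1/2$ it contains at least $h/2$ ones. Condition on such a pair $(r,\zeta)$. Let $n\le n_0$ be the unique integer in the leaf $T_{\omega(\zeta)}$, and let $Y$ be the part of $\hat\lambda_n$ coming from grains with $R(K)\le n-1$.

Consider an initial segment $v1$ of $\omega(\zeta)$. Then $n\in T_{v1}$. By (4.1), every grain with $R(K)\in T_{v0}$ satisfies

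$$1\le a_v\le n-R(K)\le4a_v .$$

In particular $n\ge1$, and these grains are counted in $Y$.

The point $\zeta$ lies in the right half of a $v$-cell. The left half $V$ of this cell has length $\eta a_v$, and $V-\zeta\subseteq[-\rho a_v/2,0]$. By Lemma 3(ii), the words $w$ beginning with $v0$ in (4.6) contribute to the conditional mean of $Y$ at least

$$\frac{\varepsilon\Sigma}h\cdot\frac c{4a_v}\sum_w|\{s\in V:\omega(s)=w\}|=\frac{c\,\eta\,\varepsilon\Sigma}{4h}.$$

Different initial segments $v1$ give disjoint sets of words $w$. So the conditional mean $\mu$ of $Y$ satisfies $\mu\ge c\,\eta\,\varepsilon\Sigma/8$.

By (3.1), every summand of $Y$ is at most $1/|W|$. As $Y$ is a Poisson sum, its conditional variance is at most $\mu/|W|$. If $\Sigma$ is large enough, Chebyshev's inequality gives $Y\ge\mu/2\ge\alpha$ with conditional probability at least $1/2$. □

We can now answer the question of Section 1.

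**Theorem 2:** *Let $W$ be a convex body with $o$ in its interior, let $W_n=nW$, and let $Q$ be a probability measure on $\mathcal K_o$. Assume that $W$ is a polytope, or that $Q$-almost all grains are translates of non-negative multiples of $W$.*

(a) *If $J(Q)<\infty$, then every ergodic model with mark distribution $Q$ satisfies $\hat\lambda_n\to\lambda$ a.s. and has the Glivenko property.*

(b) *If $J(Q)=\infty$, then for every $\lambda>0$ there is a mixing Poisson cluster model with intensity $\lambda$ and mark distribution $Q$ such that, for $f(K)=\|K\|$,*

$$\limsup_{n\to\infty}\hat\lambda_n=\infty\qquad\text{and}\qquad\limsup_{n\to\infty}\ \sup_{\tau\in\mathbb R}|\hat F_n(\tau)-F(\tau)|=1\qquad\mathsf P\text{-a.s.}$$

**Proof:** (a) Put $\nu_a(I)=\lambda Q(R(K)\in I,\ \|K\|>a)$. We apply Proposition 1 to the grains with $\|K\|>a$. Since $J$ is positively homogeneous, this gives

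$$\mathsf P\Big(\sup_n\hat M_n(\|K\|>a)>\alpha\Big)\le\frac C\alpha\big(\nu_a(\mathbb R)+J(\nu_a)\big).$$

By dominated convergence in (1.3), the right-hand side tends to zero as $a\to\infty$. Together with (2.2), this shows that $\hat\lambda_n\to\lambda$ a.s. Now apply Lemma 1(ii).

(b) For $k\ge1$, let $\Theta_k$ and $n_k$ be given by Proposition 2 with $\varepsilon=2^{-k}\lambda$ and $\alpha=k$. Choose a cube $V_k$ centred at $o$ with $|V_k|\ge2^k$ and $W_{n_k}\subseteq\frac12V_k$.

Let $\Phi_k$ be the following Poisson cluster process. Its centres have intensity $1/|V_k|$. The cluster at a centre $y$ is an independent copy of $\Theta_k$, restricted to germs in $V_k$ and shifted by $y$. Then $\Phi_k$ has the same intensity measure as $\Theta_k$.

With probability $1-\exp(-2^{-d})$ there is a centre $y\in\frac12V_k$. In that case $y+V_k\supseteq W_{n_k}$. By stationarity, the part of this cluster with germs in $W_{n_k}$ is distributed as the corresponding part of $\Theta_k$. The estimator $\hat\lambda_n$ depends only on the points with germs in $W_n$, and it cannot decrease when points are added. Hence the estimators computed from $\Phi_k$ satisfy

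$$\mathsf P\Big(\sup_n\hat\lambda_n\ge k\Big)\ge\tfrac14\big(1-\exp(-2^{-d})\big). \tag{4.7}$$

Take the $\Phi_k$ to be independent. Their intensity measures add up to at most $\lambda\,\mathrm dx\,Q(\mathrm dK)$. Let $\Phi_0$ be an independent stationary marked Poisson process whose intensity measure is the difference, and put $\Phi=\sum_{k\ge0}\Phi_k$.

The model $\Phi$ has intensity $\lambda$ and mark distribution $Q$. It is a Poisson cluster process with finite clusters and with centre intensity at most $\lambda+1$. Being a translation-equivariant image of an independently marked stationary Poisson process, it is mixing. By (4.7) and the second Borel-Cantelli lemma, $\sup_n\hat\lambda_n=\infty$ a.s. for $\Phi$. Lemma 1(iii) completes the proof. □

**Remark 2:** Given the centres and the variables $(r,\zeta)$ of all clusters, the model in (b) is a Poisson process whose intensity measure is absolutely continuous with respect to $\mathrm dx\,Q(\mathrm dK)$. Its germs are therefore a.s. distinct. If $|K\oplus\check K'|=0$ for almost all pairs of grains, the shifted grains are a.s. pairwise disjoint. This applies to finite grains, and to parallel segments when $d\ge2$.

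## 5 Concluding Remarks and Examples

For $K\in\mathcal K_o$ we have $c\|K\|\le R(K)\le C\|K\|$. The criterion is easy to evaluate in two opposite situations.

**Corollary:** *Let $W$ and $Q$ be as in Theorem 2.*

(i) *Suppose that $R(\Xi_0)$ has a density which is non-increasing on some half-line $[s_0,\infty)$. Then all ergodic models with mark distribution $Q$ have the Glivenko property if and only if $\mathsf E\log^+\|\Xi_0\|<\infty$.*

(ii) *If $R(\Xi_0)\in\{1,2,4,\dots\}$ a.s., then $J(Q)\le4$. All ergodic models with mark distribution $Q$ then have the Glivenko property, however heavy the tail of $R(\Xi_0)$ is.*

**Proof:** Let $\nu$ be the distribution of $R(\Xi_0)$.

(i) Sufficiency is contained in Theorem 1. For necessity, assume that $s_0\ge0$. If $s-t\ge s_0$, the minimum in (1.3) equals $\nu([s,s+t))$. The inequality $s-t\ge s_0$ holds whenever $x-t<s\le x$ and $t\le(x-s_0)/2$. By Fubini's theorem,

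$$J(Q)\ge\int_{(s_0,\infty)}\log^+\frac{x-s_0}2\;\nu(\mathrm dx).$$

So Theorem 2(b) applies if the logarithmic moment is infinite.

(ii) The minimum in (1.3) is at most $\nu([s,s+t))$, and it vanishes unless $[s-t,s)$ contains a power of two. In that case every atom $x\in[s,s+t)$ satisfies $2t>x/2$. Therefore

$$J(Q)\le\int\int_{x/4}^\infty\int_0^x\mathrm ds\,\frac{\mathrm dt}{t^2}\,\nu(\mathrm dx)=4. \qquad\square$$

As an example, let $W=[-\frac12,\frac12]^d$ and let the typical grain be the pair of points $\{o,(Z,0,\dots,0)\}$, where $\mathsf P(Z>r)=1/\log r$ for $r\ge\mathrm e$. Here $R(\Xi_0)=Z$ and $\mathsf E\log Z=\infty$. By Theorem 2(b) and Remark 2, the Glivenko property fails in a mixing model whose grains are disjoint and whose union is locally finite. If each $Z$ is *increased* to the next power of two, the Glivenko property holds in every ergodic model.

The logarithm in Theorem 1 cannot be replaced by any non-decreasing function $\psi\ge0$ with $\psi(r)=o(\log r)$, whatever the shape of $W$. To see this, choose $b_k$ with $\log b_k\ge2^k$ and $\psi(b_k\|W\|)\le2^{-k}\log b_k$. Let the distribution of $Z$ be the mixture of the uniform distributions on $[0,b_k]$, with weights proportional to $1/\log b_k$, and put $\Xi_0=ZW$. Then $Z$ has a non-increasing density, $\mathsf E\psi(\|\Xi_0\|)<\infty$ and $\mathsf E\log^+Z=\infty$. Part (i) of the Corollary applies.

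The failure concerns only almost sure convergence. We always have

$$\mathsf E\big(\hat\lambda_n-\hat M_n^\circ(\mathcal K_o)\big)\le\lambda Q(\|K\|>\rho_n/2)\to0,$$

so the proof of Lemma 1 gives uniform convergence of $\hat F_n$ in probability for every ergodic model. The same proof shows that the estimator built from $\hat M_n^\circ$ converges uniformly and almost surely, with no moment assumption and without (1.2). The price is additional bias. A similar truncation is used in [3].

For curved windows and grains of arbitrary shape, we have obtained the optimal moment condition but no exact criterion. The second inclusion in (3.1) can fail there, as it does for long segments in a disc. It remains open how the joint distribution of length and orientation enters in that case.
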